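# Janossy kernels of multilevel determinantal ensembles as Green's functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Soshnikov, extended to general weights by Harnad, expresses the Fredholm resolvent associated with a multilevel determinantal ensemble through the correlation kernel built from modified measures $(1-w_j)d\mu_j$. We give a short proof under the original assumptions: the integral operators involved are well defined, and the original and modified pairing matrices are nonsingular. Each kernel is the Green's function of a first order recursion with a boundary condition at either end. The theorem holds because the weights enter this problem only as a shift of the source term.

## 1. Multilevel ensembles and Janossy densities

Fix measure spaces $(\Gamma_j,d\mu_j)$, $j=1,\dots,m$, and on each of them write $\langle u,v\rangle:=\int uv\,d\mu_j$. An ensemble is specified by:

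- an $N$-dimensional space $H_1$ of functions on $\Gamma_1$, with basis $\{f_a\}$;
- an $N$-dimensional space $H^m$ of functions on $\Gamma_m$, with basis $\{h_a\}$;
- kernels $g_{j+1,j}$ on $\Gamma_{j+1}\times\Gamma_j$, for $1\le j<m$.

Following the notation of [H], we let the kernels act between vector spaces $\hat H_j$ of functions on $\Gamma_j$, with $H_1\subset\hat H_1$:
$$
g_{j+1,j}:\hat H_j\to\hat H_{j+1},\qquad (g_{j+1,j}u)(x):=\int_{\Gamma_j}g_{j+1,j}(x,y)u(y)\,d\mu_j(y). \tag{1.1}
$$
All kernels below act in this way, by integration against the unmodified measures $d\mu_j$. A star denotes the transpose.

Put $g_{ij}:=g_{i,i-1}\cdots g_{j+1,j}$ for $i>j$, and $g_{ij}:=0$ for $i\le j$. Suppose that the pairing of $H_1$ with $H^m$ given by
$$
A_{ab}:=\langle h_b,\ g_{m,m-1}\cdots g_{21}f_a\rangle \tag{1.2}
$$
is nonsingular. Choose bases $\{\psi^{(1)}_a\}$ of $H_1$ and $\{\phi^{(m)}_a\}$ of $H^m$ that are dual under it. Set $\psi_a^{(j)}:=g_{j1}\psi_a^{(1)}$ for $j>1$ and $\phi_a^{(j)}:=g^*_{mj}\phi_a^{(m)}$ for $j<m$. The kernels
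$$
\check K_{ij}(x,y):=\sum_{a=1}^N\psi_a^{(i)}(x)\phi_a^{(j)}(y)-g_{ij}(x,y) \tag{1.3}
$$
are the entries of an operator $\check K$ on $\hat H:=\bigoplus_j\hat H_j$.

This operator has a probabilistic meaning, which we recall only as motivation. Suppose that
$$
\det\big(f_a(x_b^{(1)})\big)\,\det\big(h_a(x_b^{(m)})\big)\prod_{j=1}^{m-1}\det\big(g_{j+1,j}(x_a^{(j+1)},x_b^{(j)})\big)
$$
is proportional to a probability density, as happens for the eigenvalues of a chain of coupled random matrices. Then the correlation functions are determinants formed from (1.3) [EM].

Now choose measurable sets $I_j\subset\Gamma_j$, and let $\chi_I$ act on $\hat H$ by multiplication by their characteristic functions. The Janossy densities describe the event that these sets contain prescribed points and no others. Up to a constant factor, they are determinants formed from the kernel of the resolvent $R^{\chi_I}:=(1-\check K\chi_I)^{-1}\check K\chi_I$ (see [S]).

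To describe this resolvent, we repeat the construction with a factor $1-w_j$ in every integration over $\Gamma_j$. Here $w=(w_1,\dots,w_m)$ is a family of measurable functions, again acting by multiplication. Put $\tilde g_{ij}:=0$ for $i\le j$, $\tilde g_{j+1,j}:=g_{j+1,j}$, and
$$
\tilde g_{i+1,j}:=g_{i+1,i}(1-w_i)\tilde g_{ij}\qquad(i>j). \tag{1.4}
$$
The pairing of $H_1$ with $H^m$ becomes
$$
A^w_{ab}:=\langle h_b,\ (1-w_m)g_{m,m-1}(1-w_{m-1})\cdots g_{21}(1-w_1)f_a\rangle. \tag{1.5}
$$
When it is nonsingular, choose any bases $\{\tilde\psi_a^{(1)}\}$ of $H_1$ and $\{\tilde\phi_a^{(m)}\}$ of $H^m$ dual under it, for instance those obtained in [H] from a $PLU$ decomposition. Set
$$
\tilde\psi_a^{(j)}:=\tilde g_{j1}(1-w_1)\tilde\psi_a^{(1)}\quad(j>1),\qquad
\tilde\phi_a^{(j)}:=\tilde g^*_{mj}(1-w_m)\tilde\phi_a^{(m)}\quad(j<m). \tag{1.6}
$$
(The end factors $1-w_1$ and $1-w_m$ are not displayed in the corresponding definition in [H]. They are required by the duality relations stated there, and for $w=\chi_I$ they appear explicitly in [S, eqs. (32), (33)].) Duality of the bases then reads
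$$
\langle\tilde\phi_b^{(m)},\ (1-w_m)\tilde\psi_a^{(m)}\rangle=\delta_{ab}. \tag{1.7}
$$
The analogue of (1.3) is the kernel $\sum_a\tilde\psi_a^{(i)}(x)\tilde\phi_a^{(j)}(y)-\tilde g_{ij}(x,y)$. It defines the operator
$$
\big(\check{\tilde K}s\big)_i:=\sum_{a=1}^N\tilde\psi_a^{(i)}\sum_{j=1}^m\langle\tilde\phi_a^{(j)},s_j\rangle-\sum_{j<i}\tilde g_{ij}s_j , \tag{1.8}
$$
which is $\check K$ when $w=0$.

**Standing assumption.** These operators are well defined, in the following sense. There are vector spaces of functions $S_j\supset\hat H_j+w_j\hat H_j$ such that $g_{j+1,j}$ maps $S_j$ into $\hat H_{j+1}$ and each $h_b$ is integrable against $S_m$. Moreover, the composite kernels and their transposes exist and represent the composite and transposed operators, both for the given $w$ and for $w=0$. In particular,
$$
\langle\tilde\phi_b^{(j)},s_j\rangle=\langle\tilde\phi_b^{(m)},\ (1-w_m)\tilde g_{mj}s_j\rangle\qquad(j<m,\ s_j\in S_j). \tag{1.9}
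$$

Thus $\check K$ and $\check{\tilde K}$ map $S:=\bigoplus_jS_j$ into $\hat H$, and $\check K^w:=\check Kw$ acts on $\hat H$. In [H] the $\hat H_j$ are dense subspaces of $L^2(\Gamma_j,d\mu_j)$ on which the multiplication operators act, which is the case $S_j=\hat H_j$. Allowing larger $S_j$ also covers weights that do not preserve $\hat H_j$.

**Theorem 1** (Soshnikov [S]). *Let $w=\chi_I$. Under the standing assumption, if $A$ and $A^w$ are nonsingular, then*
$$
R^{\chi_I}=\check{\tilde K}\chi_I .
$$

This is a special case of the following result, which is the one we prove.

**Theorem 2** (Harnad [H]). *Under the standing assumption, let $A$ and $A^w$ be nonsingular. Then $1-\check K^w$ is a bijection of $\hat H$, and $(1-\check K^w)^{-1}\check K=\check{\tilde K}$ on $S$. In particular,*
$$
R^w:=(1-\check K^w)^{-1}\check K^w=\check{\tilde K}w. \tag{1.10}
$$

For $m=1$, Theorem 1 is due to Borodin and Soshnikov [BS]. The proof for general $m$ in [S] computes the operators on suitable invariant subspaces. The shortest earlier proof of Theorem 2 known to us is that of [H]. It expands $\check Kw\check{\tilde K}$ into four products and evaluates each by its own telescoping sum, treating the end terms separately. The existence of the resolvent is taken for granted there. The proof below solves one recursion and evaluates one pairing. It never expands the product of the two kernels, and it also yields the existence of the resolvent.

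Two other lines of work give related statements. Tracy and Widom [TW] and Harnad and Orlov [HO] evaluate $\det(1-\check K^w)$, from which the Janossy densities can be extracted. Bufetov [B] and Claeys and Glesner [CG] give resolvent formulas for a determinantal process reweighted by a multiplicative functional. In the present setting these results identify determinants formed from the kernels. Such determinants do not fix a kernel uniquely, so they do not by themselves give (1.10).

The ingredients of our argument have known sources. The closest is the proof of the Eynard–Mehta theorem by Borodin and Rains [BR, §1]. For finite $\Gamma_j$, they obtain $1-\check K$ as a block of the inverse of a bordered bidiagonal matrix. The case $w=0$ of (2.2) below is that fact written as a system of equations. Finding a resolvent from a two-point boundary value problem is the classical method for semi-separable kernels [GK], [GGK, Ch. XIII]. Moving a perturbation into the source term is the usual derivation of the second resolvent identity. What is done here is to combine these ideas into a proof of Theorem 2. No result of the cited papers is used.

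## 2. Proof of the resolvent formula

Given $s\in S$, consider the following boundary value problem for $u\in\hat H$:
$$
u_1\in H_1, \tag{2.1a}
$$
$$
u_{j+1}=g_{j+1,j}\,(u_j-w_ju_j-s_j)\qquad(1\le j<m), \tag{2.1b}
$$
$$
\langle h,\ u_m-w_mu_m-s_m\rangle=0\qquad\text{for all }h\in H^m. \tag{2.1c}
$$
We check below that, whenever $A^w$ is nonsingular, its Green's function is $\check{\tilde K}$:
$$
u\ \text{ satisfies (2.1)}\iff u=\check{\tilde K}s. \tag{2.2}
$$

The theorem follows directly. The weight and the source occur in (2.1) only through the sum $wu+s\in S$. Hence $u$ satisfies (2.1) with weight $w$ and source $s$ exactly when it does so with weight $0$ and source $wu+s$. Applying (2.2) once with weight $w$ and once with weight $0$ gives
$$
u=\check{\tilde K}s\iff u=\check K(wu+s)\iff(1-\check K^w)u=\check Ks. \tag{2.3}
$$
With $s=0$, this shows that $1-\check K^w$ is injective. With $s$ arbitrary, it gives $(1-\check K^w)\check{\tilde K}=\check K$. Therefore
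$$
(1-\check K^w)(1+\check{\tilde K}w)=1-\check K^w+\check Kw=1,
$$
so $1-\check K^w$ is also surjective. Thus $(1-\check K^w)^{-1}\check K=\check{\tilde K}$, and composing on the right with $w$ gives (1.10).

*Proof of (2.2).* Condition (2.1a) says that $u_1=\sum_ac_a\tilde\psi_a^{(1)}$ for some constants $c_a$. With this initial value, the unique solution of the recursion (2.1b) is
$$
u_i=\sum_{a=1}^Nc_a\tilde\psi_a^{(i)}-\sum_{j<i}\tilde g_{ij}s_j\qquad(1\le i\le m). \tag{2.4}
$$
Indeed, by (1.4) and (1.6), applying $g_{i+1,i}(1-w_i)$ raises $i$ to $i+1$ in each term on the right, and the source contributes the new term $-g_{i+1,i}s_i=-\tilde g_{i+1,i}s_i$. For this solution, (1.7) and (1.9) give
$$
\langle\tilde\phi_b^{(m)},\ (1-w_m)u_m-s_m\rangle=c_b-\sum_{j=1}^m\langle\tilde\phi_b^{(j)},s_j\rangle. \tag{2.5}
$$
Since the $\tilde\phi_b^{(m)}$ span $H^m$, condition (2.1c) holds if and only if $c_b=\sum_j\langle\tilde\phi_b^{(j)},s_j\rangle$ for every $b$. With these constants, (2.4) is the definition (1.8) of $\check{\tilde K}s$. This proves (2.2), and with it Theorems 1 and 2. ∎

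*Remark 1.* With $A$ nonsingular, the condition on $A^w$ is also necessary for the resolvent to exist. If $A^w$ is singular, take a nonzero $u_1\in H_1$ that pairs to zero with all of $H^m$ under (1.5), and put $u_{j+1}:=g_{j+1,j}(1-w_j)u_j$. Then $u$ satisfies (2.1) with weight $0$ and source $wu$. By (2.2) for weight $0$, we get $u=\check K^wu$, so $1-\check K^w$ is not injective.

*Remark 2.* The only properties of integration used are linearity and the transposition rule (1.9). The proof needs no positivity, no boundedness of the weights or operators, and no injectivity of the $g_{j+1,j}$. It never divides by $w_j$ or $1-w_j$. It therefore applies unchanged to complex measures satisfying the standing assumption, which is the extension indicated at the end of [H].
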